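\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\def\independent{\perp \!\!\! \perp}
\def\pl{\underline{\pi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\var}{Var}

\title{Finite-Sample Inference for Cluster Randomized Experiments\\ with Unrestricted Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies size-weighted average treatment effects in experiments with $G$ i.i.d.\ clusters, non-ignorable cluster sizes, and treatment assigned within finitely many strata. We first determine for which size distributions with finite mean the interval of Bugni, Canay, Shaikh and Tabord-Meehan is asymptotically valid under all nondegenerate outcome distributions. If outcomes have bounded conditional second moments, a finite second moment of the size $N$ is necessary and sufficient. If a higher conditional moment is bounded, the exact condition is that $n^2P\{N\ge n\}$ be bounded. No interval that converges at rate $\sqrt G$ for bounded data remains valid under a weaker moment condition on sizes. We then show that this obstruction involves only a fraction of order $1/G$ of the population of clusters. We construct a randomized interval for the size-weighted effect among clusters whose size and potential outcome totals do not exceed a sample maximum. It is valid in finite samples, with no bound, moment or tail condition on sizes or outcomes. Given second moments, nondegeneracy, approximately balanced assignment and a consistent first-step regression, it is also asymptotically exact for the untrimmed effect and asymptotically no longer than the existing interval. With bounded outcomes and such assignment, it converges to the untrimmed effect at the best possible rate for every size distribution with finite mean.
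\end{abstract}

\section{Introduction}

Programs in development, education and health are often evaluated by randomizing whole villages, schools or clinics. When the goal is to learn the effect on a typical person, each cluster must count in proportion to its size. \citet{bcst}, henceforth BCST, develop inference for this size-weighted effect in a framework where sizes are random and \emph{non-ignorable}, so that treatment effects may vary with size. Their results are asymptotic in the number $G$ of clusters and require sizes to have a finite second moment. They leave open how far that requirement can be relaxed. The question matters because many size distributions follow power laws, and \citet{csw} find evidence of infinite-variance cluster scores in most of the published studies that they examine. In this paper, we ask what can be learned when the distribution of cluster sizes is left unrestricted.

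An example shows where the difficulty lies. Suppose that an experiment enrolls one hundred clinics, and that one facility in a thousand is a hospital serving hundreds of times as many patients as a clinic. The sample will usually contain no hospital. If sizes were ignorable, this would not matter. With non-ignorable sizes, the hospitals may respond quite differently from the clinics, and nothing in the data signals their existence. A better approximation to the distribution of the $t$-statistic cannot solve this problem.

Our first results locate the limit of the existing approach. Within the model of BCST, the second moment condition is necessary: for \emph{every} size distribution with finite mean and infinite variance, some admissible outcome distribution drives coverage to zero along a subsequence. If outcomes have more than two bounded conditional moments, the exact condition is a weak second moment (Theorem \ref{thm:iff}). Changing the method does not help. Any interval that converges at rate $\sqrt G$ for bounded data fails, even pointwise, under each weaker moment condition on sizes (Theorem \ref{thm:moment}).

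Our main result is that nearly everything else can be learned without distributional assumptions. We construct an interval for the size-weighted effect among the clusters that are no more extreme than the most extreme cluster used in the analysis. For outcomes in $[-1,1]$, these are simply the clusters no larger than the largest one used. The omitted clusters form a fraction of order $1/G$ of the population. The interval has three properties.
\begin{enumerate}[(i)]
\item It has correct coverage in finite samples, for every distribution of i.i.d.\ clusters and every assignment mechanism that depends only on finitely many strata. Sizes and outcomes need not even have a mean (Theorem \ref{thm:exact}).
\item Under the assumptions of BCST and a nondegeneracy condition, this guarantee costs nothing to first order. With a consistent first-step regression, which is always available, the interval is asymptotically exact for the untrimmed effect and no longer than theirs (Theorem \ref{thm:first}).
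\item With only first moments, and a first step bounded by a multiple of cluster size, it converges to the untrimmed effect at the best possible rate (Theorem \ref{thm:rate}).
\end{enumerate}
The interval uses auxiliary randomization, and it can be wide or unbounded when $G$ is small. Our results are theoretical; we report no simulations.

The closest work on heavy-tailed cluster sizes is \citet{csw}; see also \citet{ytt}. They propose subsampling, assuming that the cluster scores lie in a stable domain of attraction, and reweighting, which gives all clusters equal weight. Under non-ignorability the first assumption restricts outcomes as well as sizes, and Theorem \ref{thm:iff} shows what can happen without it even when sizes are exactly Pareto. \citet{ggm} characterize asymptotic normality of the one-sample $t$-statistic, and the sufficiency part of Theorem \ref{thm:iff} uses the truncation argument familiar from that literature. \citet{suding} study cluster experiments from a finite-population perspective, and \citet{ckw} study Wald intervals in finite populations with a few dominant units.

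Our paper is also related to work on finite-sample inference for means. By \citet{bs}, such inference requires a restriction on the distribution; see \citet{hmn} for recent refinements. \citet{rw} and \citet{ming} obtain intervals for a bounded mean that are valid in finite samples and asymptotically efficient, and \citet{zd} study nonnegative variables. The finite-sample intervals for treatment effects in \citet{sandoval} and \citet{freidling} require known bounds on outcomes. We instead leave the distribution unrestricted and modify the parameter by an amount that is negligible under second moments. Redefining the target population in light of the data is an idea of \citet{crump}. The use of extreme order statistics goes back to the tolerance limits of \citet{wilks}, and \citet{hk} use data-dependent trimming to obtain universal limit theorems. Our construction relies on the test of \citet{gaffke}, whose validity was proved by \citet{vt}. It also adapts the coupling in \citet{bcs} and the treatment of nuisance parameters in \citet{bb}.

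Section \ref{sec:setup} introduces the framework and the parameters. Section \ref{sec:main} states the results. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

\subsection{Notation and Sampling Framework}

Cluster $g$ has size $N_g\in\{1,2,\dots\}$, covariates $Z_g\in\mathbb R^d$ and treatment $A_g\in\{0,1\}$. A nonempty set $\mathcal M_g$ of its members is surveyed. Let $\bar Y_g(a)$ be the average over $\mathcal M_g$ of the potential outcomes $Y_{i,g}(a)$, and call $T_g(a):=N_g\bar Y_g(a)$ the cluster total. We observe $(Z_g,N_g,A_g,T_g)$, where $T_g:=T_g(A_g)$. The stratum $S_g=S(Z_g,N_g)$ takes finitely many values, with probabilities $p(s)$; strata of probability zero are discarded. Write $W_g:=(Z_g,N_g,\bar Y_g(0),\bar Y_g(1))$. A superscript $(G)$ collects a variable over the $G$ clusters, and $E[X;\mathcal A]$ means $E[XI\{\mathcal A\}]$.

\begin{assumption}\label{ass:basic}
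(a) $W_1,\dots,W_G$ are i.i.d.\ with distribution $Q$. (b) $W^{(G)}\independent A^{(G)}\mid S^{(G)}$.
\end{assumption}

Both parts hold in the framework of BCST. Dependence within clusters is unrestricted. The assignment mechanism, meaning the law of $A^{(G)}$ given $S^{(G)}$, is held fixed whenever we vary $Q$. Our finite-sample result uses only Assumption \ref{ass:basic}.

For asymptotic results, fix $\pi\in(0,1)$ and put $\pi_1:=\pi$, $\pi_0:=1-\pi$ and $\pl:=\min\{\pi_0,\pi_1\}$. Let $D_G(s):=\sum_g(A_g-\pi)I\{S_g=s\}$. The next condition is Assumption 2.1(b) of BCST.

\begin{assumption}\label{ass:balance}
Almost surely, the law of $(D_G(s)/\sqrt G)_s$ given $S^{(G)}$ converges to $N(0,\mathrm{diag}\{p(s)\tau(s)\})$, where $0\le\tau(s)\le\pi_0\pi_1$.
\end{assumption}

\subsection{Parameters of Interest}

When $\nu:=E[N_g]$ and $E|T_g(a)|$ are finite, let
\[
\mu_a:=E[T_g(a)]/\nu~,\qquad \theta_2:=\mu_1-\mu_0~.
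\]
This is the size-weighted average treatment effect of BCST, provided that the surveyed members are representative in the sense of their Assumption 2.2(d).

Define the observed and potential \emph{magnitudes} of a cluster by
\[
R_g:=\max\{N_g,|T_g|\}~,\qquad L_g:=\max\{N_g,|T_g(0)|,|T_g(1)|\}~,
\]
and let $\bar F(b):=Q\{L_g>b\}$. The size-weighted effect among clusters of potential magnitude at most $b$ is
\begin{equation}\label{eq:thetab}
\theta(b):=\frac{E[T_g(1)-T_g(0);\,L_g\le b]}{E[N_g;\,L_g\le b]}~,
\end{equation}
with $\theta(b):=0$ if $\bar F(b)=1$. It exists for every $Q$, and it tends to $\theta_2$ as $b\to\infty$ when $\theta_2$ exists.

The event $\{L_g\le b\}$ does not depend on treatment. Hence $\theta(b)$ is a weighted average of individual effects $Y_{i,g}(1)-Y_{i,g}(0)$ with nonnegative weights. If outcomes lie in $[-1,1]$, then $R_g=L_g=N_g$, and $\theta(b)$ is the average effect for people in clusters of size at most $b$.

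\begin{example}\label{ex}
Let outcomes lie in $[-1,1]$ and let $P\{N_g\ge n\}=n^{-\beta}$. The results of BCST require $\beta>2$. The parameter $\theta_2$ is defined only for $\beta>1$, which excludes Zipf's law. The parameter $\theta(b)$ is defined for all $\beta>0$.
\end{example}

\section{Main Results}\label{sec:main}

Fix $\alpha\in(0,1/2)$ and let $z:=\Phi^{-1}(1-\alpha/2)$.

\subsection{Asymptotic Behavior of the Standard Interval}

Let $U_g(a):=T_g(a)-\mu_aN_g$ and $u_a(s):=E[U_g(a)|S_g=s]$. The estimator of BCST is $\hat\theta_2:=\hat\mu_1-\hat\mu_0$, where $\hat\mu_a:=\sum_{A_g=a}T_g/\sum_{A_g=a}N_g$. Its asymptotic variance $\sigma_2^2$ is given by
\begin{equation}\label{eq:sigma2}
\nu^2\sigma_2^2=\sum_{a}\frac{E[U_g(a)^2]}{\pi_a}+\sum_sp(s)\left[(u_1(s)-u_0(s))^2+\tau(s)\Big(\sum_a\frac{u_a(s)}{\pi_a}\Big)^2-\sum_a\frac{u_a(s)^2}{\pi_a}\right].
\end{equation}
Their variance estimator $\hat\sigma_2^2$ is the sample analog. With $\hat U_g:=T_g-\hat\mu_{A_g}N_g$, it replaces $E[U_g(a)^2]$ by the average of $\hat U_g^2$ in arm $a$, $u_a(s)$ by the average of $\hat U_g$ in arm $a$ and stratum $s$, and $\nu$ and $p(s)$ by sample averages. The standard interval is $C_G^{\rm std}:=[\hat\theta_2\pm z\hat\sigma_2/\sqrt G]$.

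We call a sequence of possibly randomized confidence sets $C_G$ \emph{root-$G$ at $Q$} if $\sup_{\theta\in C_G}|\theta-\theta_2|=O_P(G^{-1/2})$ under $Q$.

Fix a distribution of $(Z_g,N_g)$ with $E[N_g]<\infty$. For $2\le k\le\infty$, let $\mathbf Q_k$ be the set of $Q$ with this marginal that satisfy two conditions. First, $E[|\bar Y_g(a)|^k|N_g]$ is bounded for both $a$; for $k=\infty$ this means that $\bar Y_g(a)$ is bounded. Second, for at least one $a$, $U_g(a)$ is not a function of $S_g$. The moment condition that BCST impose on outcomes corresponds to $k=2$.

\begin{theorem}\label{thm:iff}
Let Assumptions \ref{ass:basic} and \ref{ass:balance} hold, let $E[N_g]<\infty$, and consider the condition
\begin{equation}\label{eq:cond}
E[N_g^2]<\infty\quad\text{if }k=2~,\qquad\qquad \sup_n n^2P\{N_g\ge n\}<\infty\quad\text{if }k>2~.
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:cond} holds, then $P\{\theta_2\in C_G^{\rm std}\}\to1-\alpha$ for every $Q\in\mathbf Q_k$.
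\item Suppose that \eqref{eq:cond} fails. Let $C_G$ be root-$G$ at every $Q\in\mathbf Q_k$ under which $U_g(0)$ and $U_g(1)$ are bounded. Then $\liminf_GP\{\theta_2\in C_G\}=0$ for some $Q\in\mathbf Q_k$. This applies in particular to $C_G^{\rm std}$.
\end{enumerate}
\end{theorem}

Part (b) also applies if $z$ is replaced by any data-dependent critical value that is bounded in probability when the $U_g(a)$ are bounded. An interval could escape part (b) by widening whenever the observed sizes look heavy-tailed. The next theorem covers such intervals too.

\begin{theorem}\label{thm:moment}
Let Assumption \ref{ass:basic} hold, and let $\psi\ge0$ satisfy $\liminf_{n\to\infty}\psi(n)/n^2=0$ along the integers. Let $C_G$ be root-$G$ at every $Q$ with bounded sizes and outcomes. Then there is a $Q$ with outcomes in $[-1,1]$ and $E[N_g+\psi(N_g)]<\infty$ such that $\liminf_GP\{\theta_2\in C_G\}=0$.
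\end{theorem}

\begin{remark}
In both theorems, $Q$ does not change with $G$. They therefore concern pointwise validity, which the argument of \citet{bs} does not rule out. The proofs add successively rarer groups of clusters, in the spirit of the impossibility results in \citet{dp}.
\end{remark}

\subsection{An Interval with Finite-Sample Coverage}\label{sec:construct}

Choose integers $m_0\ge0$ and $m\ge2$ with $m_0+m\le G$. The interval $C^*_G$ is built in four steps.

\medskip\noindent\textbf{Step 1: extract an i.i.d.\ experiment.} Draw $\tilde A_1,\dots,\tilde A_{m_0+m}$ i.i.d.\ Bernoulli$(\pi)$, independently of the data. For $j=1,\dots,m_0+m$ in turn, select the unused cluster of lowest index that has stratum $S_j$ and treatment $\tilde A_j$. If at some point there is none, the step fails and $C^*_G:=\mathbb R$. Otherwise, the first $m_0$ selected clusters form the training sample and the other $m$ form the main sample.

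\medskip\noindent\textbf{Step 2: set aside the most extreme cluster.} Let $B$ be the largest observed magnitude in the main sample. Remove one cluster attaining it, breaking ties at random. Label the other clusters of the main sample $j=1,\dots,m-1$.

\medskip\noindent\textbf{Step 3: form scores.} From the training sample, compute any estimates $\hat h_a$ of the functions $h_a(Z_g,N_g):=E[T_g(a)|Z_g,N_g]$; the choice $\hat h_a=0$ is allowed. Let $\hat h_{a,j}$ be $\hat h_a(Z_j,N_j)$ clipped to $[-B,B]$, and define
\begin{equation}\label{eq:score}
X_j(\theta):=\frac{A_j(T_j-\hat h_{1,j})}{\pi_1}-\frac{(1-A_j)(T_j-\hat h_{0,j})}{\pi_0}+\hat h_{1,j}-\hat h_{0,j}-\theta N_j~.
\end{equation}

\noindent\textbf{Step 4: invert a weighted bootstrap test.} Set
\[
c(\theta):=\Big(\frac2\pl+|\theta|\Big)B~,\qquad \gamma:=\frac{\alpha}{10}\min\Big\{1,\frac B{\sqrt m}\Big\}~,\qquad \rho:=\frac{1-\pl}{\pl}\,(\gamma^{-1/m}-1)~.
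\]
Let $e_0,\dots,e_{m-1}$ be independent standard exponential variables, and let $P_e$ denote probability over them alone. Define
\begin{equation}\label{eq:pval}
p^\pm(\theta):=P_e\Big\{\sum_{j=1}^{m-1}e_j\big(\pm X_j(\theta)-\rho c(\theta)\big)-e_0(1+\rho)c(\theta)\le0\Big\}~.
\end{equation}
Then $C_G^*$ is the convex hull of $\{\theta:\min\{p^+(\theta),p^-(\theta)\}>\alpha/2-\gamma\}$.

\medskip
The next theorem is our main result. When Step 1 fails, the interval covers trivially.

\begin{theorem}\label{thm:exact}
Under Assumption \ref{ass:basic} alone, for every $Q$, every assignment mechanism and all choices of $\pi$, $m_0$, $m$ and $\hat h_a$ as above,
\[
P\{\theta(B)\in C^*_G\}\ge1-\alpha~.
\]
Moreover, $P\{\text{Step 1 succeeds and }\bar F(B)>x/(\pl m)\}\le e^{-x}$ for every $x>0$.
\end{theorem}

The idea is as follows. Step 1 removes the dependence created by stratified assignment. Given the most extreme cluster, the remaining scores are then i.i.d.\ with a \emph{known} bound. They are selected on their observed magnitude, however, and this depends on treatment. The shift $\rho c(\theta)$ allows for the clusters that would have exceeded $B$ in the other arm. Their frequency is bounded with an error probability governed by $\gamma$. Because $\gamma$ depends on $B$, both corrections vanish to first order as soon as second moments are finite.

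\begin{remark}\label{rem:bounded}
If assignment is already Bernoulli$(\pi)$, the selection in Step 1 can be skipped. If outcomes lie in $[-1,1]$, the observed magnitude does not depend on treatment. One may then set $\rho=\gamma=0$, provided that the target includes only those clusters of size exactly $B$ that fall below the removed cluster in the random tie-breaking. If, in addition, the weight $N_g$ is replaced by one, the target is exactly the equally-weighted effect $\theta_1$ of BCST.
\end{remark}

\begin{remark}\label{rem:fixed}
A non-random target is also available. For $0<x<m$, let $b_x$ be a $(1-x/m)$-quantile of $L_g$. With $\rho:=(1+x/m)\gamma^{-1/m}-1$, the interval covers $\theta(b_x)$ with probability at least $1-\alpha-e^{-\pl x}$.
\end{remark}

\subsection{Length of the Interval}

We now let $G\to\infty$ and impose
\begin{equation}\label{eq:tuning}
m/G\to1~,\qquad (G-m-m_0)/\sqrt G\to\infty~,\qquad D_G(s)=O_P(\sqrt G)\ \text{ for all }s~.
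\end{equation}
For example, one may take $m_0=\lceil G^{2/3}\rceil$ and $m=G-2m_0$. The last condition is weaker than Assumption \ref{ass:balance}.

Let $\nu\phi_g$ be the score \eqref{eq:score} of cluster $g$, evaluated at $\theta_2$ with the true, unclipped functions $h_a$. Define $\sigma_*^2$ by
\begin{equation}\label{eq:sigmastar}
\nu^2\sigma_*^2:=\var[T_g(1)-T_g(0)-\theta_2N_g]+\pi_0\pi_1E\Big[\Big(\sum_a\frac{T_g(a)-h_a(Z_g,N_g)}{\pi_a}\Big)^2\Big]~.
\end{equation}
This is the cluster-level counterpart of the variance bound of \citet{hahn}. We call $\hat h_a$ \emph{consistent} if $\int(\hat h_a-h_a)^2dQ\to0$ in probability when it is computed from $m_0$ i.i.d.\ clusters with Bernoulli$(\pi)$ assignment. When $E[L_g^2]<\infty$ and $m_0\to\infty$, nearest-neighbor estimators have this property with no smoothness conditions \citep{stone}. The assumptions of BCST imply $E[L_g^2]<\infty$.

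\begin{theorem}\label{thm:first}
Let Assumption \ref{ass:basic} and \eqref{eq:tuning} hold. Suppose that $E[L_g^2]<\infty$, $\sigma_*>0$, and $\hat h_0,\hat h_1$ are consistent. Then $\sqrt G(\theta(B)-\theta_2)\to0$ in probability, and the endpoints of $C^*_G$ are
\[
\theta_2+\frac1G\sum_{g=1}^G\phi_g\pm\frac{z\sigma_*}{\sqrt G}+o_P(G^{-1/2})~,\qquad\text{where}\quad\frac1{\sqrt G}\sum_{g=1}^G\phi_g\stackrel d\to N(0,\sigma_*^2)~.
\]
Hence $P\{\theta_2\in C^*_G\}\to1-\alpha$. Moreover, $\sigma_*^2\le\sigma_2^2$ for every $\tau(\cdot)\ge0$.
\end{theorem}

The sum runs over all $G$ clusters with their actual treatments. Thus neither the auxiliary randomization nor the sample splitting affects the interval to first order.

Finally, suppose only that $E[L_g]<\infty$. For $G\ge2$, define $t_G$ and $r_G$ by
\[
G\,E[\min\{1,L_g/t_G\}^2]=1~,\qquad r_G:=E[L_g\min\{1,L_g/t_G\}]/\nu~.
\]
The first equation has a unique solution. Since $L_g\ge1$, we have $t_G\ge\sqrt G$, and so $r_G\to0$.

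\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:basic} hold and let $E[L_g]<\infty$.
\begin{enumerate}[(a)]
\item Suppose that \eqref{eq:tuning} holds and that $|\hat h_a(\cdot,n)|\le Kn$ for a constant $K$. Then $\sup_{\theta\in C_G^*}|\theta-\theta_2|=O_P(r_G)$ and $\theta(B)-\theta_2=O_P(r_G)$.
\item Suppose in addition that outcomes lie in $[-1,1]$ and that the size distribution is known. Extend $C^*_G$ on each side by $4E[N_g;N_g>b]/\nu$, evaluated at $b=B$. The result covers $\theta_2$ with probability at least $1-\alpha$ in finite samples and has length $O_P(r_G)$.
\item Fix any distribution of $(Z_g,N_g,L_g)$ with $N_g\le L_g$ and $E[L_g]<\infty$, and put $\delta:=1/2-\alpha$. There is a $Q$ with this marginal such that the following holds for every $G\ge2$. Any interval that covers $\theta_2$ with probability at least $1-\alpha$ under all distributions with this marginal has length at least $\delta r_G$ with $Q$-probability at least $\delta$.
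\end{enumerate}
\end{theorem}

For outcomes in $[-1,1]$, a consistent $\hat h_a$ stays consistent when clipped to $[-n,n]$. A single procedure then satisfies Theorems \ref{thm:exact}, \ref{thm:first} and \ref{thm:rate}(a), and $r_G$ depends only on the size distribution.

\medskip\noindent\textbf{Example \ref{ex} (cont.).} The standard interval is asymptotically valid for all nondegenerate bounded outcome distributions when $\beta\ge2$, and it is not when $1<\beta<2$. The interval $C_G^*$ covers $\theta(B)$ for every $\beta>0$. Without using $\beta$, it converges to $\theta_2$ at the optimal rate. That rate is $G^{-1/2}$ for $\beta>2$, $(\log G/G)^{1/2}$ for $\beta=2$, and $G^{1/\beta-1}$ for $1<\beta<2$.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}

Let $G_a(s)$ be the number of clusters in the cell with treatment $a$ and stratum $s$.

\begin{lemma}\label{lem:array}
Under Assumption \ref{ass:basic}, the following hold on an enlarged probability space.
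\begin{enumerate}[(a)]
\item There are independent variables $W_{s,a,i}\sim Q(\cdot|S_g=s)$, $i\ge1$, jointly independent of $(S^{(G)},A^{(G)},\tilde A)$, such that the clusters in cell $(s,a)$, in order of index, are $W_{s,a,1},\dots,W_{s,a,G_a(s)}$.
\item There is an i.i.d.\ sequence of $m_0+m$ draws from $Q\otimes\mathrm{Bernoulli}(\pi)$ that equals the selected sequence of clusters and treatments whenever Step 1 succeeds.
\item Under \eqref{eq:tuning}, Step 1 succeeds with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(S^{(G)},A^{(G)},\tilde A)$, the $W_g$ are independent with laws $Q(\cdot|S_g)$. List them by cell and extend each list with further independent draws. The conditional law of the resulting array does not depend on the conditioning variables. This proves (a).

For (b), let $i_j$ be the number of $l\le j$ with $(S_l,\tilde A_l)=(S_j,\tilde A_j)$, and consider the pairs $(W_{S_j,\tilde A_j,i_j},\tilde A_j)$. Given $(S^{(G)},\tilde A)$, they use distinct entries of the array, which are independent with laws $Q(\cdot|S_j)$. The $S_j$ are i.i.d.\ and independent of $\tilde A$, so the pairs have the stated law.

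For (c), Step 1 requests $(m_0+m)p(s)\pi_a+O_P(\sqrt G)$ clusters from cell $(s,a)$, while $G_a(s)=Gp(s)\pi_a+O_P(\sqrt G)$.
\end{proof}

From now on, Steps 2--4 are applied to the i.i.d.\ sequence in Lemma \ref{lem:array}(b). The actual interval can fail to cover only if this version does. Under \eqref{eq:tuning}, the two coincide with probability tending to one.

We use the following theorem, conjectured by \citet{gaffke} and proved by \citet{vt}; see also \citet{ming}. Let $x_1,\dots,x_l$ be i.i.d.\ and nonnegative with mean at most one, and let $(d_0,\dots,d_l)$ be an independent Dirichlet$(1,\dots,1)$ vector. Then $p:=P\{\sum_{i\ge1}d_ix_i\le1\,|\,x\}$ satisfies $P\{p\le t\}\le t$ for all $t\in[0,1]$. Substituting $x_i=1+y_i/c$ and $d_i=e_i/\sum_{j\ge0}e_j$ gives the form that we need.

\begin{lemma}\label{lem:gaffke}
Let $c>0$, and let $y_1,\dots,y_l$ be i.i.d.\ with $y_i\ge-c$ and $E[y_i]\le0$. Then $p:=P_e\{\sum_{i\ge1}e_iy_i-ce_0\le0\}$ satisfies $P\{p\le t\}\le t$ for all $t\in[0,1]$.
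\end{lemma}

Next we describe the conditioning in Step 2. Let $F_R$ be the distribution function of the observed magnitude $R$ under $Q\otimes\mathrm{Bernoulli}(\pi)$. Give each cluster an independent uniform variable $\xi$, and set $V:=F_R(R-)+\xi(F_R(R)-F_R(R-))$. Then $V$ is uniform and $R=F_R^{-1}(V)$ almost surely. We may take the removed cluster to be the one with the largest $V$ in the main sample. Write this largest value as $1-q$.

Let $\mathcal G$ be generated by the training sample, $q$, and the position of the removed cluster. We write $\tilde P$ and $\tilde E$ for probability and expectation over a fresh draw $(W,A,V)$, holding $\mathcal G$ fixed. Let $\mathcal E:=\{V<1-q\}$, an event concerning the fresh draw.

\begin{lemma}\label{lem:cond}
The variable $(1-q)^m$ is uniform, and $B=F_R^{-1}(1-q)$. Given $\mathcal G$, the $m-1$ remaining clusters are i.i.d.\ with law $\tilde P(\cdot|\mathcal E)$. Moreover, $\tilde P(\mathcal E)=1-q$, $\mathcal E\subseteq\{R\le B\}$ up to a null set, and
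\begin{equation}\label{eq:tail}
\pl\,\bar F(B)\le\tilde P\{R>B\}\le q~.
\end{equation}
\end{lemma}

\begin{proof}
The first two sentences are the usual properties of the maximum of $m$ independent uniform variables. The inclusion holds because $F_R^{-1}$ is nondecreasing, and it gives the second inequality in \eqref{eq:tail}. For the first inequality, a cluster with $L>B$ has $R>B$ under at least one treatment, which it receives with probability at least $\pl$.
\end{proof}

In particular, $q=O_P(1/m)$. In the next lemma, sums and Euclidean norms $\|\cdot\|$ run over $j=1,\dots,m-1$.

\begin{lemma}\label{lem:local}
Let $\Lambda:=(1+m\rho)B$ and $c_\alpha:=2/\sqrt\alpha$. Every $\theta$ with $\min\{p^+(\theta),p^-(\theta)\}>\alpha/2-\gamma$ satisfies
\begin{equation}\label{eq:local}
|\theta-\theta_2|\Big(\sum_jN_j-c_\alpha(\|N\|+2\Lambda)\Big)\le\Big|\sum_jX_j(\theta_2)\Big|+c_\alpha\Big(\|X(\theta_2)\|+2\Big(\frac2\pl+|\theta_2|\Big)\Lambda\Big)~.
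\end{equation}
As $m\to\infty$, $\Lambda=O(B+\sqrt m)$. If $B=o_P(\sqrt m)$, then $\Lambda=o_P(\sqrt m)$.
\end{lemma}

\begin{proof}
Under $P_e$, the variable in \eqref{eq:pval} has mean $\pm\sum_jX_j(\theta)-(1+m\rho)c(\theta)$. By the triangle inequality, its standard deviation is within $(1+m\rho)c(\theta)$ of $\|X(\theta)\|$. Both $p$-values exceed $\alpha/4$, so Chebyshev's inequality gives
\[
\Big|\sum_jX_j(\theta)\Big|\le c_\alpha\big(\|X(\theta)\|+2(1+m\rho)c(\theta)\big)~.
\]
Substituting $X_j(\theta)=X_j(\theta_2)-(\theta-\theta_2)N_j$ and $c(\theta)\le c(\theta_2)+|\theta-\theta_2|B$ yields \eqref{eq:local}.

Since $B\ge1$, we have $\log(1/\gamma)\le\log(10\sqrt m/\alpha)=o(m)$. Hence $m\rho=O(\log(1/\gamma))$, and
\[
\Lambda=O\big(B+B\max\{0,\log(\sqrt m/B)\}\big)~.
\]
The last two claims follow because $x\log(1/x)$ is bounded on $(0,1]$ and tends to zero with $x$.
\end{proof}

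The final lemma is used for both impossibility results. Suppose that $C_G$ is root-$G$ at a distribution $Q_{j-1}$, where $j\ge1$. Then there are $K_j>0$ and an integer $G_j^0\ge j$, depending only on $Q_{j-1}$ and $j$, such that
\begin{equation}\label{eq:Kj}
P_{Q_{j-1}}\{\sup C_G>\theta_2(Q_{j-1})+K_j/\sqrt G\}\le1/j\qquad\text{for all }G\ge G^0_j~.
\end{equation}

\begin{lemma}\label{lem:hump}
Suppose that, for every $j$, \eqref{eq:Kj} holds and there is $w_j\in(0,1/(jG_j^0)]$ with
\[
\mathrm{TV}(Q,Q_{j-1})\le2w_j~,\qquad\theta_2(Q)\ge\theta_2(Q_{j-1})+2K_j\sqrt{jw_j}~.
\]
Then $\liminf_GP_Q\{\theta_2(Q)\in C_G\}=0$.
\end{lemma}

\begin{proof}
Take $G=\lfloor1/(jw_j)\rfloor$. Then $G\ge G_j^0$ and $K_j/\sqrt G\le K_j\sqrt{2jw_j}$. By \eqref{eq:Kj}, $C_G$ contains $\theta_2(Q)$ with probability at most $1/j$ under $Q_{j-1}$. The laws of the data under $Q$ and $Q_{j-1}$ differ by at most $2w_jG\le2/j$ in total variation. Coverage under $Q$ is therefore at most $3/j$.
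\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{Part (a).} Let $H_a:=\sum_{A_g=a}U_g(a)$. By Lemma \ref{lem:array}(a), the law of large numbers applies within cells. Hence
\begin{equation}\label{eq:lin}
\hat\mu_a-\mu_a=(1+o_P(1))\frac{H_a}{G\pi_a\nu}=o_P(1)~,
\end{equation}
and the cell averages of $\hat U_g$ converge in probability to $u_a(s)$. Put $v_G:=\sum_a\pi_a^{-1}E[U_g(a)^2;|U_g(a)|\le\sqrt G]$. In each of the two cases below we show that $H_a=O_P(\sqrt{Gv_G})$. Because $E[N_g]<\infty$ implies $\sum_gN_g^2=o_P(G^2)$, it then follows that
\begin{equation}\label{eq:plug}
\frac1G\sum_g(\hat U_g-U_g(A_g))^2\le\max_a(\hat\mu_a-\mu_a)^2\,\frac1G\sum_gN_g^2=o_P(v_G)~.
\end{equation}

\emph{Case 1: $E[U_g(a)^2]<\infty$ for both $a$.} Here $v_G$ tends to a positive constant. Following \citet{bcs}, write
\[
H_a=\sum_{A_g=a}\big(U_g(a)-u_a(S_g)\big)+(2a-1)\sum_sD_G(s)u_a(s)+\pi_a\sum_gu_a(S_g)~.
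\]
After division by $\sqrt G$, and jointly in $a$, the first term is asymptotically normal given $(S^{(G)},A^{(G)})$, the second given $S^{(G)}$, and the third unconditionally. The limits are non-random laws, so the three terms are asymptotically independent. Thus $H_a=O_P(\sqrt G)$, and adding variances gives $G^{-1/2}(H_1/\pi_1-H_0/\pi_0)\stackrel d\to N(0,\nu^2\sigma_2^2)$. The second condition in the definition of $\mathbf Q_k$ ensures that $\sigma_2>0$. By \eqref{eq:plug}, $\hat\sigma_2^2\to\sigma_2^2$ in probability. With \eqref{eq:lin}, this shows that coverage tends to $1-\alpha$ and that $C_G^{\rm std}$ is root-$G$. This case does not use \eqref{eq:cond}. It covers $k=2$, since then \eqref{eq:cond} implies $E[U_g(a)^2]<\infty$.

\emph{Case 2: $k>2$ and $v_G\to\infty$.} We may take $k$ finite. By conditional Markov's inequality and \eqref{eq:cond}, there are constants $C$ and $C'$ such that, for all $t\ge1$,
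\[
P\{|U_g(a)|>t\}\le P\{N_g>t\}+C't^{-k}E[N_g^k;N_g\le t]\le Ct^{-2}~.
\]
Let $\lambda:=v_G^{1/4}$ and $U'_g(a):=U_g(a)I\{|U_g(a)|\le\lambda\sqrt G\}$. With probability at least $1-2C/\lambda^2$, no $U_g(a)$ in the sample is changed by this truncation. Integrating the tail bound gives
\[
|E[U'_g(a)]|\le\frac{2C}{\lambda\sqrt G}~,\qquad\sum_a\frac{E[U'_g(a)^2]}{\pi_a}=v_G+O(1+\log\lambda)=v_G(1+o(1))~.
\]
Let $H'_a$ be the truncated version of $H_a$, and condition on $(S^{(G)},A^{(G)})$. The stratum means of $U'_g(a)$ are bounded, and $G_a(s)=Gp(s)\pi_a+O_P(\sqrt G)$. So $H'_a$ has conditional mean $O_P(\sqrt G)$ and conditional variance $O(Gv_G)$, which gives $H_a=O_P(\sqrt{Gv_G})$.

The conditional variance of $H'_1/\pi_1-H'_0/\pi_0$ is $Gv_G(1+o_P(1))$. Its summands are conditionally independent and of order at most $\lambda\sqrt G=o(\sqrt{Gv_G})$. Lindeberg's theorem and \eqref{eq:lin} give $\nu\sqrt{G/v_G}\,(\hat\theta_2-\theta_2)\stackrel d\to N(0,1)$.

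Finally, $\sum_{A_g=a}U'_g(a)^2$ has conditional variance $O(\lambda^2G^2v_G)=o(G^2v_G^2)$. Together with \eqref{eq:plug}, this shows that the sample analog of the first sum in \eqref{eq:sigma2} is $v_G(1+o_P(1))$. The analog of the second sum is $O_P(1)$. Hence $\nu^2\hat\sigma_2^2/v_G\to1$ in probability, and coverage tends to $1-\alpha$.

\medskip\emph{Part (b).} By Case 1, $C_G^{\rm std}$ satisfies the hypothesis. In the distributions below, all members of a cluster have the same potential outcomes, and $\bar Y(0)=0$. We drop the subscript $g$.

We first claim that, for any integer $\ell$ and any $K,\epsilon>0$, there are an integer $\ell'>\ell$, a number $w\in(0,\epsilon]$ and a bounded variable $J\ge0$ such that $J=0$ unless $\ell<N\le\ell'$, and
\begin{equation}\label{eq:J}
P\{J>0\}\le w~,\qquad K\sqrt w\le E[NJ]\le\epsilon~.
\end{equation}
In addition, $J\le1/2$ if $k>2$, and $E[J^2|N]\le1$ if $k=2$.

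If $k>2$, choose $n>\ell$ such that $w:=P\{N\ge n\}$ satisfies $n^2w\ge16K^2$ and $E[N;N\ge n]\le\epsilon$. Choose $\ell'$ with $P\{n\le N\le\ell'\}\ge w/2$, and let $J:=\frac12I\{n\le N\le\ell'\}$. Then $E[NJ]\ge nw/4\ge K\sqrt w$.

If $k=2$, choose $\ell'$ with $v:=E[N^2;\ell<N\le\ell']\ge K^2$, and take $t\ge\ell'$. Given $N\in(\ell,\ell']$, let $J=t/N$ with probability $N^2/t^2$ and $J=0$ otherwise. With $w:=v/t^2$, we have $P\{J>0\}=w$ and $E[NJ]=v/t=\sqrt{vw}$. Taking $t$ large proves the claim.

We now construct distributions $Q_j$ and integers $\ell_j$ such that, under $Q_j$, $\bar Y(1)$ is bounded and equals $\vartheta_j:=\theta_2(Q_j)$ on $\{N>\ell_j\}$. This makes both $U(a)$ bounded. Let $\ell_0$ be the smallest possible size. Under $Q_0$, let $\bar Y(1)$ be an independent fair sign when $N=\ell_0$, and zero otherwise. This sign is kept at every stage, so each $Q_j$ lies in $\mathbf Q_k$ and $C_G$ is root-$G$ at $Q_j$.

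Given $Q_{j-1}$, obtain $K_j$ and $G_j^0$ from \eqref{eq:Kj}. Apply the claim with
\[
\ell=\ell_{j-1}~,\qquad K=2\nu K_j\sqrt j~,\qquad\epsilon=\min\{1/(jG_j^0),\,2^{-j-1}P\{N=\ell_0\}\}
\]
to get $J_j$, $w_j$ and $\ell'$. Choose $\ell_j\ge\ell'$ with $P\{N>\ell_j\}\le w_j$. To form $Q_j$, add $J_j$ to $\bar Y(1)$ on $\{N\le\ell_j\}$, and on $\{N>\ell_j\}$ set $\bar Y(1)$ equal to
\[
\vartheta_j=\vartheta_{j-1}+E[NJ_j]/E[N;N\le\ell_j]~.
\]
This number is the size-weighted mean of the new $\bar Y(1)$ on $\{N\le\ell_j\}$, so it does equal $\theta_2(Q_j)$. The $\vartheta_j$ increase and lie in $[0,1/2]$.

Let $Q$ agree with $Q_j$ on $\{N\le\ell_j\}$ for every $j$. Under $Q$, we have $\bar Y(1)=\vartheta_{j-1}+J_j$ when $\ell_{j-1}<N\le\ell_j$, so $Q\in\mathbf Q_k$. By \eqref{eq:J},
\[
\theta_2(Q)=\lim_i\vartheta_i\ge\vartheta_{j-1}+2K_j\sqrt{jw_j}~.
\]
The outcomes under $Q$ and $Q_{j-1}$ differ only on $\{J_j>0\}\cup\{N>\ell_j\}$, which has probability at most $2w_j$. Lemma \ref{lem:hump} completes the proof.
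\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Let $Z$ be constant and $\bar Y(0)=0$. A cluster of type $0$ has size one, and its $\bar Y(1)$ is a fair sign. A cluster of type $j\ge1$ has size $n_j$ and $\bar Y(1)=1$. Let $Q_j$ give probability $w_i$ to type $i$ for $1\le i\le j$ and the remaining probability to type $0$. Let $Q$ do the same for all $i\ge1$.

Given $Q_{j-1}$, obtain $K_j$ and $G_j^0$ from \eqref{eq:Kj}, and set $w_j:=36jK_j^2/n_j^2$. Put $w_0:=1$. By the assumption on $\psi$, we can choose $n_j$ large and such that
\[
w_j\le\min\{w_{j-1}/2,\,1/(jG_j^0)\}~,\qquad w_jn_j\le2^{-j-1}~,\qquad w_j\psi(n_j)\le2^{-j}~.
\]
Then $E_Q[N+\psi(N)]<\infty$ and $\mathrm{TV}(Q,Q_{j-1})\le2w_j$.

Let $M:=\sum_{1\le i<j}w_in_i$ and $y:=1-\sum_{1\le i<j}w_i$. Then $y\in[1/2,1]$ and $M+w_jn_j\le1/2$. Therefore
\[
\theta_2(Q)-\theta_2(Q_{j-1})\ge\frac{M+w_jn_j}{M+w_jn_j+y}-\frac M{M+y}\ge\frac{w_jn_j\,y}{(y+1/2)^2}\ge\frac{w_jn_j}3=2K_j\sqrt{jw_j}~.
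\]
Lemma \ref{lem:hump} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Condition on $\mathcal G$. This fixes $B$, $\theta(B)$, $\gamma$, $\rho$ and the clipped regression functions. Let $X$ be the score \eqref{eq:score} of a fresh draw at $\theta=\theta(B)$, and write $c:=c(\theta(B))$.

On $\{R\le B\}$ we have $|X|\le c$. Indeed, when $A=a$, the absolute values of the coefficients of $T$ and of the two clipped regressions sum to $2/\pi_a$. Averaging over $A$ gives
\[
\tilde E[X|W]=T(1)-T(0)-\theta(B)N~.
\]
The event $\mathcal V:=\{L\le B\}$ depends only on $W$. Hence \eqref{eq:thetab} implies $\tilde E[X;\mathcal V]=0$, including when $\tilde P(\mathcal V)=0$.

Both $\mathcal V$ and $\mathcal E$ are contained in $\{R\le B\}$. Let $y:=\tilde P\{R>B\}$ and $\kappa:=(1-\pl)/\pl\ge1$. By \eqref{eq:tail},
\[
\tilde P(\mathcal E\setminus\mathcal V)\le\bar F(B)-y\le\kappa y~,\qquad\tilde P(\mathcal V\setminus\mathcal E)\le q-y~.
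\]
These two probabilities sum to at most $\kappa q$. It follows that
\begin{equation}\label{eq:mean}
|\tilde E[X|\mathcal E]|\le\frac{c\,\tilde P(\mathcal E\triangle\mathcal V)}{1-q}\le c\kappa\Big(\frac1{1-q}-1\Big)~.
\end{equation}

On the $\mathcal G$-measurable event $\Omega:=\{(1-q)^m\ge\gamma\}$, the right side of \eqref{eq:mean} is at most $\rho c$. By Lemma \ref{lem:cond}, for either sign, the variables $\pm X_j(\theta(B))-\rho c$ are then conditionally i.i.d., bounded below by $-(1+\rho)c$, and have nonpositive mean. Applying Lemma \ref{lem:gaffke} to each sign gives
\begin{equation}\label{eq:miss}
P\{\theta(B)\notin C^*_G\,|\,\mathcal G\}\le\alpha-2\gamma\qquad\text{on }\Omega~.
\end{equation}

It remains to bound $P(\Omega^c)$, taking into account that $\gamma$ depends on $q$. By Lemma \ref{lem:cond}, $\eta:=(1-q)^m$ is uniform and $\gamma=f(\eta)$ for a nondecreasing function $f$ with values in $[\alpha/(10\sqrt m),1/2]$. Let $x^*:=\sup\{x\in(0,1):x<f(x)\}$, so that $x^*\le1/2$ and $P(\Omega^c)\le x^*$. By monotonicity, $f\ge x^*$ on $(x^*,1)$. Thus
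\[
E[\gamma]\ge x^*(1-x^*)\ge P(\Omega^c)/2~.
\]
Combining this with \eqref{eq:miss} and $\alpha-2\gamma\ge0$, the probability of non-coverage is at most $2E[\gamma]+E[\alpha-2\gamma]=\alpha$.

The second claim follows from \eqref{eq:tail} and $P\{q>x/m\}\le e^{-x}$.
\end{proof}

\begin{proof}[Proof of Remarks \ref{rem:bounded} and \ref{rem:fixed}]
With outcomes in $[-1,1]$, the event $\mathcal E$ depends only on $(N,\xi)$. Take $\mathcal V=\mathcal E$ and define the target by \eqref{eq:thetab} with this event. The conditional mean in \eqref{eq:mean} is then zero, and $\Omega$ is not needed. With unit weights, $\mathcal E$ depends only on $\xi$, so the target is $E[\bar Y(1)-\bar Y(0)]$.

For Remark \ref{rem:fixed}, the event $\{B<b_x\}$ has probability at most $(1-\pl x/m)^m\le e^{-\pl x}$. Outside this event, $\mathcal V:=\{L\le b_x\}$ is contained in $\{R\le B\}$, and $\tilde P(\mathcal E\triangle\mathcal V)\le x/m+q$. On $\Omega$, the first bound in \eqref{eq:mean} is thus at most $c((1+x/m)\gamma^{-1/m}-1)$. The rest of the proof is unchanged.
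\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
\emph{The variances.} With square-integrable functions $f_a(Z,N)$ in place of the regressions, the score at $\theta_2$ equals
\begin{equation}\label{eq:decomp}
T(1)-T(0)-\theta_2N+(A-\pi)\sum_a\frac{T(a)-f_a(Z,N)}{\pi_a}~.
\end{equation}
Under Bernoulli assignment, it has mean zero, and its variance is \eqref{eq:sigmastar} with $f_a$ in place of $h_a$. This variance is minimized by $f_a=h_a$. For $f_a=\mu_aN+u_a(S)$, the score is
\[
\frac{A(U(1)-u_1(S))}{\pi_1}-\frac{(1-A)(U(0)-u_0(S))}{\pi_0}+u_1(S)-u_0(S)~,
\]
whose variance is \eqref{eq:sigma2} with $\tau=0$. Hence $\sigma_*^2\le\sigma_2^2$.

\emph{The target.} By \eqref{eq:tail}, $\bar F(B)=O_P(1/m)$. Since $L^2$ is integrable, $\tilde E[L^2;L>B]=o_P(1)$. Also,
\begin{equation}\label{eq:bias}
|\theta(B)-\theta_2|\le\frac{(2+|\theta_2|)\,\tilde E[L;L>B]}{\tilde E[N;L\le B]}~.
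\end{equation}
The denominator tends to $\nu$. The numerator is $o_P(m^{-1/2})$ by the Cauchy--Schwarz inequality.

\emph{The scores.} By Jensen's inequality, clipping $h_a$ to $[-B,B]$ changes it by at most $\tilde E[L^2;L>B]^{1/2}$ in $L^2(Q)$. Clipping is a contraction, so the clipped $\hat h_a$ is consistent. By \eqref{eq:decomp},
\[
\Delta_j:=X_j(\theta_2)-\nu\phi_j=(A_j-\pi)\,\chi(Z_j,N_j)
\]
for a $\mathcal G$-measurable function $\chi$ with $\tilde E[\chi^2]=o_P(1)$. For a fresh draw, $\tilde E[\Delta]=0$. Therefore
\[
|\tilde E[\Delta|\mathcal E]|=\frac{|\tilde E[\Delta;\mathcal E^c]|}{1-q}\le\frac{\sqrt{q\,\tilde E[\chi^2]}}{1-q}=o_P(m^{-1/2})~,\qquad\tilde E[\Delta^2|\mathcal E]=o_P(1)~.
\]
By Lemma \ref{lem:cond}, both $\sum_j\Delta_j$ and $\|\Delta\|$ are $o_P(\sqrt m)$.

Let $\zeta$ be $m^{-1/2}$ times the sum of $\phi$ over the whole main sample. Then $\zeta\stackrel d\to N(0,\sigma_*^2)$. Finite second moments imply that $B$ and the largest $|\phi|$ in the main sample are $o_P(\sqrt m)$. Removing one cluster is thus negligible, and
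\[
\frac1{\sqrt m}\sum_jX_j(\theta_2)=\nu\zeta+o_P(1)~,\qquad\frac{\|X(\theta_2)\|}{\sqrt m}=\nu\sigma_*+o_P(1)~,\qquad\frac1m\sum_jN_j=\nu+o_P(1)~.
\]

\emph{The endpoints.} We have $\gamma=o_P(1)$, $\|N\|=O_P(\sqrt m)$ and, by Lemma \ref{lem:local}, $\Lambda=o_P(\sqrt m)$. Then \eqref{eq:local} gives $\sup_{\theta\in C^*_G}|\theta-\theta_2|=O_P(m^{-1/2})$. It therefore suffices to consider $\theta=\theta_2+x/\sqrt m$ with $x$ in a bounded set.

Uniformly over such $x$, the variable in \eqref{eq:pval}, divided by $\sqrt m$, has $P_e$-mean $\pm\nu(\zeta-x)+o_P(1)$ and standard deviation $\nu\sigma_*+o_P(1)$. Its largest coefficient in absolute value is at most $(1+\rho)c(\theta)/\sqrt m=o_P(1)$. The Berry--Esseen theorem gives, uniformly,
\[
p^\pm(\theta)=\Phi\big(\pm(x-\zeta)/\sigma_*\big)+o_P(1)~.
\]
The endpoints are therefore $\theta_2+(\zeta\pm z\sigma_*+o_P(1))/\sqrt m$.

\emph{The full sample.} It remains to show that $\sum_{g\le G}\phi_g-\sqrt m\,\zeta=o_P(\sqrt G)$. The mean $\bar\phi(s)$ of $\phi$ in cell $(s,a)$ does not depend on $a$, because $E[T(a)-h_a|Z,N]=0$. Also, $E[\bar\phi(S)]=0$. When Step 1 succeeds, the difference has two parts. The first is the sum of $\bar\phi(S_g)$ over the $G-m$ indices $g\notin\{m_0+1,\dots,m_0+m\}$. The second is the sum of $\phi-\bar\phi(S)$ over $G-m$ entries of the array in Lemma \ref{lem:array}(a), whose positions are determined by $(S^{(G)},A^{(G)},\tilde A)$. Each part has second moment $O(G-m)=o(G)$.
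\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $t=t_G$ and $r=r_G$. Their definitions imply
\begin{equation}\label{eq:r}
G\,E[L^2;L\le t]\le t^2~,\qquad E[L;L>t]\le\nu r~,\qquad\sqrt G\le t\le G\nu r~.
\end{equation}
Any event $\mathcal A$ with $\tilde P(\mathcal A)=O_P(1/G)$ therefore satisfies
\begin{equation}\label{eq:small}
\tilde E[L;\mathcal A]\le t\,\tilde P(\mathcal A)+\nu r=O_P(r)~.
\end{equation}

\emph{Part (a).} The claim about $\theta(B)$ follows from \eqref{eq:bias} and \eqref{eq:small}. Over the main sample,
\[
\Big(\sum L_j^2\Big)^{1/2}\le\Big(\sum L_j^2I\{L_j\le t\}\Big)^{1/2}+\sum L_jI\{L_j>t\}=O_P(Gr)
\]
by \eqref{eq:r} and Markov's inequality. The bound on $\hat h_a$ gives $|X(\theta_2)|\le K'L$ for a constant $K'$. Hence $\|X(\theta_2)\|$, $\|N\|$ and $B$ are $O_P(Gr)$. So is $\Lambda$, by Lemma \ref{lem:local} and \eqref{eq:r}.

Next, $\tilde E[X(\theta_2)]=0$. Applying \eqref{eq:small} to $\mathcal E^c$ gives $\tilde E[X(\theta_2)|\mathcal E]=O_P(r)$. Split each score according to whether $L\le t$. Given $\mathcal G$, the centered sum of the scores then has expected absolute value at most
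\[
K'\Big(\frac{G\,E[L^2;L\le t]}{1-q}\Big)^{1/2}+\frac{2K'G\,E[L;L>t]}{1-q}=O_P(Gr)~.
\]
Thus the right side of \eqref{eq:local} is $O_P(Gr)$. Since $r\to0$, the factor multiplying $|\theta-\theta_2|$ is $G\nu(1+o_P(1))$. This proves (a).

\emph{Part (b).} Here $L=N$, and all effects lie in $[-2,2]$. So $|\theta_2-\theta(B)|\le4\tilde E[N;N>B]/\nu$. Coverage follows from Theorem \ref{thm:exact}, and the length from (a) and \eqref{eq:small}.

\emph{Part (c).} Let $T(0)=0$ and $T(1)=\varepsilon L$, where $\varepsilon\in\{-1,1\}$. The potential magnitude is then $L$. Under $Q$, let $\varepsilon$ be an independent fair sign. Under $Q'$, let $E[\varepsilon|Z,N,L]=\delta\min\{1,L/t\}$. Then $\theta_2(Q)=0$ and $\theta_2(Q')=\delta r$.

The chi-squared divergence of $Q'$ from $Q$ is $\delta^2E[\min\{1,L/t\}^2]=\delta^2/G$. The two laws of the data therefore differ by at most $\frac12(e^{\delta^2}-1)^{1/2}\le\delta$ in total variation. Under $Q$, a valid interval contains both $0$ and $\delta r$ with probability at least $1-2\alpha-\delta=\delta$.
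\end{proof}

\end{document}
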